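# Minimax Misclassification Rates for Kernel Discriminant Analysis with Learned Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study two-group classifiers that threshold a linear function of the training labels. Kernel discriminant analysis has this form once its kernel and ridge parameter are fixed. We allow both to be learned from the labels, provided that the outcome is described by $B$ bits. Our setting has uniform features in a fixed dimension $d\ge2$, noisy labels, and a decision boundary that is the graph of a $\beta$-smooth function. We determine the best worst-case excess misclassification risk of such rules up to logarithmic factors. Under bounded noise it equals $\{n(B+1)^{\beta-1}\}^{-1/d}$ until it reaches the classical minimax rate, and the result extends to polynomial margin conditions. A constant noise level gives a different rate, which for $B=0$ is $n^{-\beta/(2\beta+d-2)}$. In particular, under bounded noise, sparse kernel optimal scoring with polylogarithmically many bits of tuning cannot improve on $n^{-1/d}$ by more than logarithmic factors, however smooth the boundary is.

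## 1 Introduction

Kernel discriminant analysis (Mika et al., 1999) can be computed by optimal scoring, that is, by a penalized regression of the class labels on the features (Hastie et al., 1994). Lapanowski and Gaynanova (2019) bound the squared-error risk of this regression. They also add feature selection by learning a weight for each feature inside the kernel.

A classifier is judged by its misclassification error, and squared error can be a poor guide to it. If the class probability jumps across a smooth surface, then a kernel regression blurs the jump, yet its sign may locate the surface accurately. Empirical risk minimization turns a smooth boundary into rates approaching $1/n$ (Mammen and Tsybakov, 1999). Can kernel discriminant analysis do the same with a good enough kernel? If it cannot, how much of the kernel has to be learned from the labels?

We answer both questions for every rule that thresholds a linear function of the labels, where the linear function is selected from $2^B$ candidates. Let the features be uniform on $[0,1]^d$, and let the boundary be a graph of Hölder smoothness $\beta>1$. Suppose that labels are flipped with a probability bounded away from $0$ and $1/2$. Up to logarithmic factors, the best worst-case excess risks are as follows, where $B\le B_n=n^{(d-1)/(\beta+d-1)}$.

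| Flip probability | $B=0$ | $B$ bits | $B=B_n$ |
|---|---|---|---|
| Varies with the features | $n^{-1/d}$ | $\{n(B+1)^{\beta-1}\}^{-1/d}$ | $n^{-\beta/(\beta+d-1)}$ |
| Constant | $n^{-\beta/(2\beta+d-2)}$ | $\{n(B+1)^{(\beta-1)/(d-1)}\}^{-\beta/(2\beta+d-2)}$ | $n^{-\beta/(\beta+d-1)}$ |

The last column is the classical minimax rate over all classifiers. In the first row, a kernel chosen without the labels gains nothing from smoothness. In the second row it gains something when $d>2$, but it never passes $n^{-1/2}$. Reaching the classical rate takes polynomially many learned bits.

Our contributions in this setting are: (i) matching upper and lower bounds for every $B$ in this range, with an extension to polynomial margin conditions; (ii) lower bounds for untuned rules that hold even when the boundary is a hyperplane; (iii) the misclassification rate of optimally tuned sparse kernel optimal scoring under bounded noise; and (iv) a lower bound technique for thresholded linear smoothers that withstands label-dependent selection.

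### 1.1 Related Work

Minimax rates for smooth boundaries are due to Korostelev and Tsybakov (1993), Mammen and Tsybakov (1999) and Tsybakov (2004). We use a geometric margin condition as in Castro and Nowak (2008). This literature suggested that plug-in rules converge more slowly than empirical risk minimizers. Audibert and Tsybakov (2007) showed that the suggestion is false when the class probability itself is smooth. We show that it is true for all linear plug-in rules on classes defined by a smooth boundary, and we find the size of the gap.

Linear estimators are known to be suboptimal in squared error for functions with edges or inhomogeneous smoothness (Korostelev and Tsybakov, 1993; Donoho and Johnstone, 1998; Imaizumi and Fukumizu, 2022). The usual proofs exploit the convexity of that loss. They do not apply to classification, where only the sign of the estimate matters. Arias-Castro and Donoho (2009) analyze the median filter, which on binary data is one particular thresholded linear filter. Cui et al. (2023) compare ridge and max-margin classification under a Gaussian design. Ben-David et al. (2002) and Daniely et al. (2014) prove limitations of kernel classifiers for representing concept classes and for agnostic learning with a margin. To our knowledge, minimax rates for thresholded linear smoothers on smooth-boundary classes have not been determined, with or without tuning.

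Learned feature weights are studied by Allen (2013), Ruan et al. (2021) and Zhu et al. (2025), mainly as a way to find the relevant features. Our lower bounds hold even when those features are known.

Several ingredients are borrowed. The upper bounds use column averaging, as in the linewise procedures of Korostelev and Tsybakov (1993), and windows aligned with an edge, as in Maleki et al. (2013). Lemma 4 is a version of the ridgelet admissibility computation of Candès (1999). Lemma 1 combines the counting lemma of Pajor (1985) with the concentration inequality of Talagrand (1995).

### 1.2 Notation

We write $x=(x',x_d)$ with $x'\in[0,1]^{d-1}$. We set $\operatorname{sign}(0)=1$ and $[t]^\kappa=\operatorname{sign}(t)|t|^\kappa$. The symbol $\|\cdot\|$ denotes the Euclidean, $L^2$ or operator norm. The Hölder norm $\|g\|_{C^\beta}$ bounds the derivatives of order at most $\lceil\beta\rceil-1$, together with the $(\beta-\lceil\beta\rceil+1)$-Hölder constants of the highest ones.

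Positive constants $c,C$ depend only on the parameters in Assumptions 1 and 2, and they may change between lines. We write $a_n\approx b_n$ if $(\log n)^{-C}\le a_n/b_n\le(\log n)^C$ for all $n\ge C$.

## 2 Kernel Optimal Scoring and Linear Rules

### 2.1 Kernel Optimal Scoring

Let $(x_i,y_i)$, $i=1,\dots,n$, be independent and identically distributed with $y_i\in\{-1,1\}$. Let $y$ be the vector of labels and $\bar y$ their mean. For a kernel $k$, let $\mathbf K$ be the kernel matrix, $k_x=(k(x,x_i))_{i\le n}$, and $\mathbf C=I-n^{-1}\mathbf 1\mathbf 1^\top$.

For two groups, the vector of optimal scores is a positive multiple of $\mathbf Cy$. Up to that multiple, kernel optimal scoring (KOS) with ridge parameter $\gamma>0$ projects a new point to
$$
P(x)=(k_x-n^{-1}\mathbf K\mathbf 1)^\top\mathbf C\alpha,\qquad \alpha=(\mathbf{CKC}+n\gamma I)^{-1}\mathbf Cy. \tag{1}
$$
The nearest centroid rule compares $P(x)$ with the midpoint of the two projected group means. Sparse KOS uses the kernel $k(w\circ x,w\circ z)$, where $w$ is a vector of feature weights learned from the sample.

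### 2.2 Linear Rules with Tuning

For fixed $k$, $w$ and $\gamma$, the projection (1) is linear in $y$. This leads to the following class.

**Definition 1.** A *family with $B$ bits* consists of weight vectors $W^m(x)\in\mathbb R^n$, $m=1,\dots,2^B$. They may depend measurably on $x$ and on $x_1,\dots,x_n$, but not on the labels. A *linear rule with $B$ bits of tuning* is a classifier
$$
\widehat y(x)=\operatorname{sign}\{W^{\widehat m}(x)^\top y-\widehat t\,\},
$$
where the index $\widehat m$ and the threshold $\widehat t\in\mathbb R$ are arbitrary functions of the sample.

The case $B=0$ contains KOS with any kernel and ridge parameter chosen without the labels. It also contains Parzen rules, weighted nearest neighbors, local polynomial plug-in rules and spectral regularization methods. Cross-validation over $M$ settings costs $\lceil\log_2M\rceil$ bits. Learning $q$ kernel parameters, each stored in $r$ bits, costs $qr$ bits whatever algorithm is used.

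## 3 Error Bounds for Linear Rules

Let $f(x)=\mathbb E(y_1\mid x_1=x)$. The excess misclassification risk of a classifier is
$$
\mathcal E(\widehat y)=\mathbb E_x\big[\,|f(x)|\,1\{\widehat y(x)\ne\operatorname{sign}f(x)\}\big].
$$
Fix $d\ge2$, $\beta>1$, $L>0$, $\kappa\ge0$ and $0<b_1\le b_2<1$. Let $\mathcal G$ be the set of functions $g:[0,1]^{d-1}\to[3/8,5/8]$ with $\|g-1/2\|_{C^\beta}\le L$.

**Assumption 1.** The features are uniformly distributed on $[0,1]^d$.

**Assumption 2.** There is a $g\in\mathcal G$ such that
$$
b_1\le\frac{f(x)}{[x_d-g(x')]^\kappa}\le b_2\qquad\text{whenever }x_d\ne g(x').
$$

The Bayes rule is then $\operatorname{sign}\{x_d-g(x')\}$. The value $\kappa=0$ gives bounded (Massart) noise, and $\kappa>0$ gives Tsybakov's margin condition with exponent $1/\kappa$. If $\kappa=0$ and $b_1=b_2$, then every label is flipped with the same probability.

Let $\mathcal P$ be the set of distributions satisfying both assumptions. Define
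$$
\mathcal R_n(B)=\inf_{\widehat y}\ \sup_{\mathbb P\in\mathcal P}\ \mathbb E\,\mathcal E(\widehat y),\qquad B_n=n^{(d-1)/\{\beta(1+2\kappa)+d-1\}},
$$
where the infimum is over all linear rules with $B$ bits of tuning.

**Theorem 1.** *Let $b_1<b_2$. Uniformly over integers $0\le B\le B_n$,*
$$
\mathcal R_n(B)\approx\{n(B+1)^{\beta-1}\}^{-(1+\kappa)/(d+2\kappa)}.
$$

**Theorem 2.** *Let $\kappa=0$ and $b_1=b_2$. Uniformly over integers $0\le B\le B_n$,*
$$
\mathcal R_n(B)\approx\{n(B+1)^{(\beta-1)/(d-1)}\}^{-\beta/(2\beta+d-2)}.
$$

At $B=\lfloor B_n\rfloor$, both expressions are of order $n^{-\beta(1+\kappa)/\{\beta(1+2\kappa)+d-1\}}$, the classical minimax rate for this type of boundary.

**Remark 1.** We prove the lower bounds for $\mathbb E\inf_{m,t}\mathcal E(\operatorname{sign}\{W^m(\cdot)^\top y-t\})$. They therefore hold even if an oracle that knows the distribution selects the index and the threshold. They also hold if the weights depend on external randomization, or on additional features independent of $(x,y)$. In that case we condition throughout the proof on these variables, for training and test points alike.

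The rates have a geometric explanation. Moving the boundary by $\varepsilon$ changes the distribution of the labels on a thin slab. Slabs with different slopes are nearly orthogonal, so a weight vector that does not know the slope misses most of them. With $B$ bits, a rule can learn the slope to an accuracy of about $(B+1)^{-(\beta-1)/(d-1)}$, and it can stretch its window along the boundary accordingly.

The obstruction does not come from the complexity of the boundary. Let $\mathcal P_0\subset\mathcal P$ consist of the distributions for which $g$ is affine.

**Theorem 3.** *Let $\widehat y$ be a linear rule with $B=0$ whose threshold does not depend on the labels. For $n\ge C$,*
$$
\sup_{\mathbb P\in\mathcal P_0}\mathbb E\,\mathcal E(\widehat y)\ge(\log n)^{-C}\times
\begin{cases}n^{-(1+\kappa)/(d+2\kappa)},& b_1<b_2,\\ n^{-1/2},&\kappa=0,\ b_1=b_2.\end{cases}
$$

For $\kappa=0$, empirical risk minimization over halfspaces has excess risk $O(\log n/n)$ on $\mathcal P_0$ (Massart and Nédélec, 2006). By Theorem 3, when $b_1<b_2$, the sign of a kernel ridge regression converges no faster than about $n^{-1/d}$ on the same class. This holds for every kernel chosen without the labels.

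## 4 Sparse Kernel Optimal Scoring

Suppose that there are $p\ge d$ features. The first $d$ satisfy Assumptions 1 and 2, and the others are independent of those $d$ features and the label.

**Theorem 4.** *Let $\kappa=0$ and $b_1<b_2$.*

*(i) Consider sparse KOS with any base kernel. Suppose that the weights, kernel parameters and ridge parameter that it returns are stored in a total of at most $(\log n)^{C_0}$ bits. However these and the threshold are selected,*
$$\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathcal E(\widehat y)\ge n^{-1/d}(\log n)^{-C}$$
*for all large $n$, where $C$ may also depend on $C_0$.*

*(ii) Give unit weight to the $d$ relevant features and zero weight to the others. Let $k(x,z)=\exp(-\|x-z\|^2/\sigma^2)$ with $\sigma=C_1(\log n/n)^{1/d}$ and $C_1$ large, and let $\gamma\ge n$. With the threshold (6) below, KOS satisfies $\sup_{\mathbb P\in\mathcal P}\mathbb E\,\mathcal E(\widehat y)\le C(\log n/n)^{1/d}$.*

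The best rate for sparse KOS under bounded noise is thus $n^{-1/d}$ up to logarithms, for every $\beta>1$. Feature selection can at best replace $p$ by $d$, and a Gaussian kernel is as good as any other. By comparison, the rule that attains Theorem 1 at $B=\lfloor B_n\rfloor$ has a rate exponent that tends to one as $\beta$ grows.

## 5 Discussion

We have determined how the worst-case misclassification risk of a thresholded linear smoother depends on the amount of information that it learns about its own weights. A fixed number of finite-precision parameters cannot change the exponent of $n$. To reach the classical rate, the learned weights must carry about as many bits as an estimate of the boundary itself.

The results assume a uniform design, a fixed number of relevant features and noisy labels, and they leave logarithmic gaps. The lower bounds use label noise in an essential way, so they do not cover deterministic labels. They also do not cover support vector machines or kernel logistic regression, which are nonlinear in the labels. It is open whether those methods face the same barrier under label noise.

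## References

Allen, G. I. (2013). Automatic feature selection via weighted kernels and regularization. *J. Comput. Graph. Statist.*, 22:284–299.

Arias-Castro, E. and Donoho, D. L. (2009). Does median filtering truly preserve edges better than linear filtering? *Ann. Statist.*, 37:1172–1206.

Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.*, 35:608–633.

Ben-David, S., Eiron, N. and Simon, H. U. (2002). Limitations of learning via embeddings in Euclidean half spaces. *J. Mach. Learn. Res.*, 3:441–461.

Candès, E. J. (1999). Harmonic analysis of neural networks. *Appl. Comput. Harmon. Anal.*, 6:197–218.

Castro, R. M. and Nowak, R. D. (2008). Minimax bounds for active learning. *IEEE Trans. Inform. Theory*, 54:2339–2353.

Cui, H., Loureiro, B., Krzakala, F. and Zdeborová, L. (2023). Error scaling laws for kernel classification under source and capacity conditions. *Mach. Learn.: Sci. Technol.*, 4.

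Daniely, A., Linial, N. and Shalev-Shwartz, S. (2014). The complexity of learning halfspaces using generalized linear methods. In *Conference on Learning Theory*.

Donoho, D. L. and Johnstone, I. M. (1998). Minimax estimation via wavelet shrinkage. *Ann. Statist.*, 26:879–921.

Hastie, T., Tibshirani, R. and Buja, A. (1994). Flexible discriminant analysis by optimal scoring. *J. Amer. Statist. Assoc.*, 89:1255–1270.

Imaizumi, M. and Fukumizu, K. (2022). Advantage of deep neural networks for estimating functions with singularity on hypersurfaces. *J. Mach. Learn. Res.*, 23.

Kolmogorov, A. N. and Tikhomirov, V. M. (1959). ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk*, 14:3–86.

Korostelev, A. P. and Tsybakov, A. B. (1993). *Minimax Theory of Image Reconstruction*. Springer.

Lapanowski, A. F. and Gaynanova, I. (2019). Sparse feature selection in kernel discriminant analysis via optimal scoring. arXiv:1902.04248.

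Maleki, A., Narayan, M. and Baraniuk, R. G. (2013). Anisotropic nonlocal means denoising. *Appl. Comput. Harmon. Anal.*, 35:452–482.

Mammen, E. and Tsybakov, A. B. (1999). Smooth discrimination analysis. *Ann. Statist.*, 27:1808–1829.

Massart, P. and Nédélec, É. (2006). Risk bounds for statistical learning. *Ann. Statist.*, 34:2326–2366.

Mika, S., Rätsch, G., Weston, J., Schölkopf, B. and Müller, K.-R. (1999). Fisher discriminant analysis with kernels. In *Neural Networks for Signal Processing IX*, 41–48.

Pajor, A. (1985). *Sous-espaces $\ell_1^n$ des espaces de Banach*. Hermann.

Ruan, F., Liu, K. and Jordan, M. I. (2021). Taming nonconvexity in kernel feature selection: favorable properties of the Laplace kernel. arXiv:2106.09387.

Rudelson, M. (1999). Random vectors in the isotropic position. *J. Funct. Anal.*, 164:60–72.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. *Publ. Math. IHÉS*, 81:73–205.

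Tsybakov, A. B. (2004). Optimal aggregation of classifiers in statistical learning. *Ann. Statist.*, 32:135–166.

Zhu, L., Davis, D., Drusvyatskiy, D. and Fazel, M. (2025). Iteratively reweighted kernel machines efficiently learn sparse functions. arXiv:2505.08277.

## A Technical Proofs

We call $b_1<b_2$ *Case I*, and we call $\kappa=0$, $b_1=b_2$ *Case II*. Throughout, $n$ is large. The lower bounds rest on the lemmas in Appendix B:

- Lemma 1 shows that linear thresholds cannot recover many independent signs from weak signals.
- Lemma 2 constructs the regression functions.
- Lemma 3, which uses Lemma 4, shows that a slab of unknown slope gives a weak signal.

### A.1 Proofs of the Lower Bounds in Theorems 1 and 2

**Parameters.** Let $\eta,\delta,c_*,C_*$ be the constants of Lemma 1, and put $A=2d/c_*$. Let $J$ be the least positive integer such that $N=J^{d-1}$ satisfies
$$2^BC_*e^{-c_*N/2}\le1/8. \tag{2}$$
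Then $N\asymp B+1$. Put $\tau=c_0J^{1-\beta}$, where $c_0$ is a small constant. Define $\varepsilon$ by
$$
\text{Case I: }\ n\varepsilon^{d+2\kappa}\tau^{1-d}=(\log n)^{-2d-1},\qquad
\text{Case II: }\ n\varepsilon^{2+(d-2)/\beta}\tau^{-1}=(\log n)^{-2d-1}.
$$
In both cases it suffices to prove a lower bound of $c\varepsilon^{1+\kappa}$.

The condition $B\le B_n$ gives $J^{\beta(1+2\kappa)+d-1}\le Cn$. Substituting this in either equation shows that $\varepsilon=o(J^{-\beta})$. In Case I, let $h=1/(2J)$. In Case II, let $h$ be the smallest number of the form $1/(2Jq)$, $q\in\mathbb N$, with $\varepsilon\le c_0h^\beta$, so that $h\asymp\varepsilon^{1/\beta}$. In both cases $\varepsilon\le c_0h^\beta\le\tau h$, and the hypotheses of Lemma 3 hold.

**The prior.** Fix a smooth function $\varphi:\mathbb R^{d-1}\to[0,1]$ that is supported in $(-1/2,1/2)^{d-1}$ and equals one on $[-1/4,1/4]^{d-1}$. The *core* of a cube is the concentric cube of half the side length.

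Divide $[0,1]^{d-1}$ into $N$ cubes of side $1/J$, with centers $c_j$. Divide the core of each into *small cubes* of side $h$, indexed by their centers $e$. Draw independently
$$
u_j\sim U[-A\tau/J,A\tau/J],\qquad\theta_j\sim U[-\tau,\tau]^{d-1},\qquad s_e\sim U\{-1,1\},
$$
and put
$$
g_0(z')=\tfrac12+\sum_j\varphi(J(z'-c_j))\{u_j+\theta_j^\top(z'-c_j)\},\qquad \chi(z')=\sum_es_e\,\varphi\Big(\frac{z'-e}{h}\Big).
$$
With the profiles $F_a$ of Lemma 2, let
$$
f(z)=\varepsilon^\kappa F_{\chi(z')}\Big(\frac{z_d-g_0(z')}{\varepsilon}\Big). \tag{3}
$$
By Lemma 2(a), this $f$ satisfies the inequalities of Assumption 2 with $g=g_0-\varepsilon\chi$. The terms in each sum have disjoint supports, so
$$\|g-1/2\|_{C^\beta}\le C(\tau J^{\beta-1}+\varepsilon h^{-\beta})\le Cc_0.$$
Hence $g\in\mathcal G$ when $c_0$ is small. We choose $c_0$ so that this remains true whenever $|u_j|\le(A+2d)\tau/J$.

**Test points.** Independently for each $j$, choose a small cube $S_j$ uniformly among those in the $j$th cube. Choose $\xi_j'$ uniformly in the core of $S_j$, and $v_j\sim U[-1/2,1/2]$. Let $s_j$ be the sign attached to $S_j$, and put
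$$
a_j=u_j+\theta_j^\top(\xi_j'-c_j),\qquad \xi_j=(\xi_j',\ \tfrac12+a_j+\varepsilon v_j).
$$
The last coordinate of $\xi_j$ exceeds $g(\xi_j')$ by $\varepsilon(v_j+s_j)$. So the Bayes label of $\xi_j$ is $s_j$, and $|f(\xi_j)|\ge b_1(\varepsilon/2)^\kappa$.

Given $f$, the points $\xi_j$ are uniform on disjoint sets, each of volume $\varepsilon(4J)^{1-d}$. Put
$$\rho=(\eta/4)\,b_1(\varepsilon/2)^\kappa\,4^{1-d}\varepsilon.$$
A classifier with $\mathcal E<\rho$ misclassifies fewer than $\eta N/4$ test points on average. By Markov's inequality, it misclassifies at most $\eta N$ of them with probability at least $3/4$.

Let $\mathcal A$ be the event that $\mathcal E(\operatorname{sign}\{W^m(\cdot)^\top y-t\})<\rho$ for some $m$ and $t$. Let $\mathcal D$ be the event that some pair $(m,t)$ makes at most $\eta N$ errors on the test points. We have shown that
$$\tfrac34\,\mathbb P(\mathcal A)\le\mathbb P(\mathcal D). \tag{4}$$

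**Decoupling the slopes from the test points.** Since $|\theta_j^\top(\xi_j'-c_j)|\le d\tau/J$, we have $|a_j|\le(A+d)\tau/J$. Define a second law $\mathbb Q$ by drawing $a_j$ uniformly on this range, independently of $\theta_j$, and setting $u_j=a_j-\theta_j^\top(\xi_j'-c_j)$. All other variables are generated as before. Comparing the densities of $(a_j,\theta_j)$ gives
$$\mathbb P\le(1+d/A)^N\mathbb Q\le e^{c_*N/2}\,\mathbb Q. \tag{5}$$

Under $\mathbb Q$, condition on the design $x_1,\dots,x_n$, on all $(S_j,\xi_j',a_j,v_j)$, and on the signs of the small cubes that were not selected. The test points are then fixed. So are the $N\times n$ matrices with rows $W^m(\xi_j)^\top$. The variables $\theta_j$ and $s_j$ remain independent and uniform.

On $S_j$ we have $g_0(z')=\frac12+a_j+\theta_j^\top(z'-\xi_j')$. By (3), the mean of the label vector has the form
$$\mu(\theta)+\sum_js_j\Delta_j(\theta_j).$$
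Here $\Delta_j$ is supported on $I_j=\{i:x_i'\in S_j\}$. It is the vector of Lemma 3 with $S=S_j$, $x'=\xi_j'$, $a=\frac12+a_j$, and $\phi$ the bump function on $S_j$.

Let $\mathcal B$ be the event that condition (7) fails for more than $\eta N$ indices $j$. This event is determined by the conditioning variables. Under $\mathbb P$, the design is independent of $(S_j,\xi_j',a_j)$. Lemma 3 and Markov's inequality therefore give $\mathbb P(\mathcal B)\le1/8$.

Outside $\mathcal B$, we apply Lemma 1 to each of the $2^B$ matrices. By (5) and (2),
$$
\mathbb P(\mathcal D\setminus\mathcal B)\le e^{c_*N/2}\,2^BC_*e^{-c_*N}\le1/8.
$$
Now (4) gives $\mathbb P(\mathcal A)\le1/3$. Hence the prior average of $\mathbb E\inf_{m,t}\mathcal E$ is at least $2\rho/3$, and the same bound holds for some distribution in $\mathcal P$. ∎

### A.2 Proofs of the Upper Bounds in Theorems 1 and 2

**The family.** The logarithm of the covering number of $\mathcal G$ at radius $r$ in the supremum norm is at most $Cr^{-(d-1)/\beta}$ (Kolmogorov and Tikhomirov, 1959). So $\mathcal G$ contains a net with at most $2^B$ elements and radius $C(B+1)^{-\beta/(d-1)}$.

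Let $\widetilde g$ be the element nearest to $g$, and put $e=g-\widetilde g$. Then $\|e\|_\infty\le1/4$. The interpolation inequality $\|\nabla e\|_\infty\le C\|e\|_\infty^{1-1/\beta}\|e\|_{C^\beta}^{1/\beta}$ shows that $e$ is $\tau$-Lipschitz in the maximum norm, where in this proof
$$\tau=C(B+1)^{-(\beta-1)/(d-1)}.$$

Write $\operatorname{clip}_r$ for truncation to $[-r,r]$. Put $t(z)=z_d-\widetilde g(z')$ and $t_0(x)=\operatorname{clip}_{0.3}t(x)$. Let $\Lambda$ be a bounded function supported on $[0,1]^{d-1}$. For $i\le n/2$, define
$$
W_i(x)=\Lambda\Big(\frac{x_i'-x'}{h}\Big)\,1\{|t(x_i)-t_0(x)|\le H\},
$$
and let $W_i(x)=0$ for the remaining $i$. In each coordinate in which $x'$ exceeds $1/2$, we reflect $\Lambda$. The values of $h$ and $H$ chosen below tend to zero, so the window lies inside $[0,1]^d$.

The family consists of these weights for all elements of the net, with threshold zero. We first bound the risk of the member indexed by $\widetilde g$. Put $D(x)=t_0(x)-e(x')$. Then $D(x)$ has the Bayes sign, and $|D(x)|\ge\min\{|x_d-g(x')|,0.05\}$.

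**Case I.** Let $\Lambda$ be the indicator of $[0,1]^{d-1}$, and put
$$H=(\tau^{d-1}/n)^{1/(d+2\kappa)}\log n,\qquad h=H/\tau.$$
The condition $B\le B_n$ ensures that $h\to0$.

Every $z$ in the window satisfies $|z_d-g(z')-D(x)|\le H+\tau h=2H$. If $|D(x)|\ge3H$, then throughout the window $f$ has the Bayes sign of $x$ and $|f|\ge b_1H^\kappa$. The window has volume $2Hh^{d-1}$. By Bernstein's inequality, the probability of an error at $x$ is at most
$$\exp(-cnh^{d-1}H^{1+2\kappa})\le\exp(-c\log^2n).$$
The points with $|x_d-g(x')|<3H$ contribute at most $CH^{1+\kappa}$ to the excess risk. This gives the rate of Theorem 1.

**Case II.** Choose $\Lambda$ with integral one and with vanishing moments of orders $1,\dots,\lceil\beta\rceil-1$. A polynomial restricted to the cube will do. Put
$$h=(\tau/n)^{1/(2\beta+d-2)},\qquad H=\tau h\log^2n.$$
The condition $B\le B_n$ gives $h^{\beta-1}\le C\tau$. Integrating over the last coordinate gives
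$$
\mathbb E\{W_1(x)y_1\}=2b_1h^{d-1}\int\Lambda(v)\operatorname{clip}_H\{D(x)-e(x'+hv)+e(x')\}\,dv.
$$
If $|D(x)|\le H/2$, no truncation occurs, and Taylor's theorem shows that the integral is $D(x)+O(h^\beta)$. If $|D(x)|>H/2$, the integral is $\operatorname{clip}_HD(x)+O(\tau h)$.

Therefore, whenever $|D(x)|\ge h^\beta\log^2n$, the mean has the Bayes sign and magnitude at least $ch^{d-1+\beta}\log^2n$. The summands are bounded, and their second moment is at most $Ch^{d-1}H$. By Bernstein's inequality, the probability of an error at $x$ is at most
$$\exp(-cnh^{2\beta+d-2}\tau^{-1}\log^2n)=\exp(-c\log^2n).$$
The remaining points have volume at most $2h^\beta\log^2n$. This gives the rate of Theorem 2.

**Selection.** Choose $\widehat m$ to minimize the number of errors on the second half of the sample, and condition on the first half. By Assumption 2, a classifier with excess risk $\mathcal E_m$ disagrees with the Bayes rule on a set of volume at most $C\mathcal E_m^{1/(1+\kappa)}$. This volume bounds the variance of its excess loss.

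Fix $r>0$ and put $v=(B+1+r)/n$. By Bernstein's inequality, a union bound and Young's inequality, the following holds with probability at least $1-e^{-r}$. For every $m$, the empirical excess risk differs from $\mathcal E_m$ by at most
$$
C\big(\mathcal E_m^{1/(1+\kappa)}v\big)^{1/2}+Cv\le\mathcal E_m/3+C\big(v^{(1+\kappa)/(1+2\kappa)}+v\big).
$$
Integrating over $r$ gives
$$\mathbb E\,\mathcal E_{\widehat m}\le2\,\mathbb E\min_m\mathcal E_m+C\{(B+1)/n\}^{(1+\kappa)/(1+2\kappa)}.$$
For $B\le B_n$, the last term is at most $Cn^{-\beta(1+\kappa)/\{\beta(1+2\kappa)+d-1\}}$. Up to a constant, this is no larger than either claimed rate. ∎

### A.3 Proof of Theorem 3

We use the construction of Section A.1 with a single cube $S=[0,1]^{d-1}$, whose center is $c_1$. Take $h=1$ and
$$g_0(z')=\tfrac12+u+\theta^\top(z'-c_1),\qquad\chi\equiv s,$$
where $u\sim U[-A\tau,A\tau]$, $\theta\sim U[-\tau,\tau]^{d-1}$ and $s\sim U\{-1,1\}$. The constant $A$ is chosen below, and $\tau$ is a constant small enough that the distributions belong to $\mathcal P_0$.

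Define $\varepsilon$ as in Section A.1 in Case I, and by $n\varepsilon^2/\tau=(\log n)^{-2d-1}$ in Case II. Draw one test point $\xi$ as before, with $\xi'$ uniform on $S$. As in (5), $\mathbb P\le(1+d/A)\mathbb Q$.

Under $\mathbb Q$, condition on the design and on the variables that define $\xi$. By Lemma 3, for any fixed $\delta>0$, condition (7) holds with probability $1-o(1)$. Let $W=W(\xi)$, and let $t$ be the threshold. If $W=0$, the prediction is independent of $s$. Otherwise, use the coupling in the proof of Lemma 1 to write $y=z+s\Delta+\zeta$, with $z$ independent of $s$. By (7),
$$\mathbb E\{W^\top(y-z)\}^2\le3\delta\|W\|^2.$$

Given $\theta$, the coordinates of $z$ are independent and bounded, with variances at least $1-b_2^2$. The Paley–Zygmund inequality gives $\mathbb Q(|W^\top z-t|\ge c_2\|W\|)\ge c_2$, where $c_2>0$ depends only on $b_2$. Conditionally on that event, $\operatorname{sign}(W^\top z-t)\ne s$ with probability $1/2$. The probability of an error at $\xi$ is therefore at least
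$$c_2/2-3\delta/c_2^2\ge c_2/4$$
when $\delta$ is small.

Under $\mathbb P$, the prediction is thus correct with probability at most $(1+d/A)(1-c_2/4)+o(1)$. This is at most $1-c_2/10$ for large $A$. The test point is uniform on a set of volume $\varepsilon$ on which $|f|\ge b_1(\varepsilon/2)^\kappa$. So the prior average of the excess risk is at least $c\varepsilon^{1+\kappa}$. ∎

### A.4 Proof of Theorem 4

(i) For each stored value of the parameters, (1) is linear in $y$. The positive factor from the optimal scores can be absorbed into the threshold. The claim follows from Theorem 1 and Remark 1.

(ii) From (1), $n\gamma\alpha=\mathbf Cy-\mathbf{CKC}\alpha$. Since $\|\mathbf K\|\le n$ and $\|\alpha\|\le\sqrt n/(n\gamma)$, we have $|k_x^\top\mathbf{CKC}\alpha|\le n/\gamma\le1$. Put $V=\pi^{d/2}\sigma^d$, and use the threshold
$$\widehat t=-n^{-1}\mathbf 1^\top\mathbf{KC}\alpha-\bar yV/\gamma. \tag{6}$$
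Then
$$
n\gamma\{P(x)-\widehat t\,\}=\sum_iy_ik(x,x_i)+\bar y\Big\{nV-\sum_ik(x,x_i)\Big\}+r(x),\qquad|r(x)|\le1.
$$
Choose $C_2$ so that the integral of $k(x,\cdot)$ outside the ball of radius $C_2\sigma$ around $x$ is at most $b_1V/8$. Suppose that this ball lies in the cube and does not meet the decision boundary. Then
$$\operatorname{sign}f(x)\;\mathbb E\{y_1k(x,x_1)\}\ge3b_1V/4,\qquad|\mathbb Ek(x,x_1)-V|\le b_1V/8.$$

We have $\mathbb Ek(x,x_1)^2\le V$. By Bernstein's inequality, both sums lie within $nb_1V/8$ of their means, except with probability $4e^{-cnV}$. This is at most $1/n$ for large $C_1$. On that event, the prediction at $x$ is the Bayes label. Since $g$ is Lipschitz, the remaining points have volume at most $C\sigma$. ∎

## B Supplementary Lemmas

We use two known results.

*Talagrand's inequality.* Let $Z$ have independent coordinates, each taking values in an interval of length two. Let $G\ge0$ be convex and 1-Lipschitz, and let $M$ be a median of $G(Z)$. Then
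$$\mathbb P(|G(Z)-M|\ge r)\le4e^{-r^2/16}.$$
In particular, $M$ is within an absolute constant of $\{\mathbb EG(Z)^2\}^{1/2}$.

*Pajor's lemma.* A set $\mathcal S\subseteq\{-1,1\}^N$ *shatters* $T\subseteq\{1,\dots,N\}$ if its restriction to $T$ is all of $\{-1,1\}^T$. Every $\mathcal S$ shatters at least $|\mathcal S|$ sets.

**Lemma 1.** *There are constants $\eta,\delta,c_*>0$ and $C_*\ge1$, depending only on $b_2$, with the following property.*

*Let $I_1,\dots,I_N$ be disjoint subsets of $\{1,\dots,n\}$. Let $\theta_1,\dots,\theta_N$ be independent, and let $s$ be uniform on $\{-1,1\}^N$ and independent of $\theta$. Given $(\theta,s)$, let $y\in\{-1,1\}^n$ have independent coordinates and mean*
$$\mu(\theta)+\sum_js_j\Delta_j(\theta_j)\in[-b_2,b_2]^n,$$
*where $\Delta_j$ is supported on $I_j$. Suppose that all but at most $\eta N$ indices $j$ satisfy*
$$
\|\mathbb E\Delta_j\Delta_j^\top\|\le\delta,\qquad\max_i\mathbb E|\Delta_{j,i}|\le\delta. \tag{7}
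$$
*Then, for every fixed $W\in\mathbb R^{N\times n}$,*
$$
\mathbb P\big(\text{for some }t\in\mathbb R,\ \operatorname{sign}(Wy-t\mathbf 1)\text{ differs from }s\text{ in at most }\eta N\text{ places}\big)\le C_*e^{-c_*N}.
$$

*Proof.* We take $\eta\le1/4$, to be fixed at the end, and $\delta=\eta^5/4$. By enlarging $C_*$, we may assume that $N\ge16$.

**Step 1: most signals are nearly orthogonal to the rows of $W$.** Let $\Pi$ be the orthogonal projection onto the row space of $W$, so that $\operatorname{tr}\Pi\le N$. Put
$$\omega_j=\|\Pi\Delta_j\|^2+\sum_i\Pi_{ii}|\Delta_{j,i}|.$$
If (7) holds for $j$, then $\mathbb E\omega_j\le2\delta\sum_{i\in I_j}\Pi_{ii}$. These bounds sum to at most $2\delta N$.

Call $j$ *hidden* if (7) holds for $j$ and $\omega_j\le\eta^4$. Among the indices satisfying (7), the expected number that are not hidden is at most $2\delta N/\eta^4=\eta N/2$. The $\omega_j$ are independent. By Hoeffding's inequality, the set $\mathcal H$ of hidden indices has at least $(1-2\eta)N$ elements, except with probability $e^{-\eta^2N/2}$. From now on we condition on such a $\theta$, and on $s_j$ for $j\notin\mathcal H$.

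**Step 2: coupling.** Let $\mu^y$ be the mean of $y$ given $(\theta,s)$, and put $\mu^z=\mu^y-\sum_{j\in\mathcal H}s_j\Delta_j$. The vector $\mu^z$ is the average of $\mu^y$ over the hidden signs, so it lies in $[-b_2,b_2]^n$. With independent $U_i\sim U[-1,1]$, set
$$y_i=\operatorname{sign}(\mu^y_i-U_i),\qquad z_i=\operatorname{sign}(\mu^z_i-U_i).$$
Then $z$ is independent of the hidden signs, and its coordinates are independent with variances at least $1-b_2^2$. Moreover,
$$y=z+\sum_{j\in\mathcal H}s_j\Delta_j+\zeta.$$
Given $s$, the $\zeta_i$ are independent and centered. Each lies in an interval of length two, and $\mathbb E\zeta_i^2\le2\sum_{j\in\mathcal H}|\Delta_{j,i}|$. Hence $\mathbb E\|\Pi\zeta\|^2\le2\eta^4N$, and a median of $\|\Pi\zeta\|$ is at most $2\eta^2\sqrt N\le\eta\sqrt N/2$. By Talagrand's inequality, $\|\Pi\zeta\|\le\eta\sqrt N$ except with probability $4e^{-\eta^2N/64}$.

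The matrix with columns $\Pi\Delta_j$, $j\in\mathcal H$, has squared Frobenius norm at most $\eta^4N$. Let $E$ be the span of its left singular vectors whose singular values exceed $\eta$. Then $\dim E\le\eta^2N$, and $\sum_{j\in\mathcal H}s_j\Pi\Delta_j$ lies within distance $\eta\sqrt N$ of $E$. Outside the exceptional event, $\Pi y$ therefore belongs to the convex set
$$\mathcal K(z)=\Pi z+E+\{v:\|v\|\le2\eta\sqrt N\}.$$
Put
$$\mathcal S(z)=\{\operatorname{sign}(Wv-t\mathbf 1):v\in\mathcal K(z),\ t\in\mathbb R\}.$$
Since $Wy=W\Pi y$, the event in the lemma then requires $s$ to be within Hamming distance $\eta N$ of $\mathcal S(z)$. The hidden signs are uniform and independent of $z$, so this has probability at most
$$
\mathbb E|\mathcal S(z)|\cdot2^{-(1-2\eta)N}\sum_{q\le\eta N}\binom Nq. \tag{8}
$$

**Step 3: counting sign patterns.** Fix $T$ with $|T|\ge N/4$, and let $W_T$ consist of the corresponding rows. Suppose that $\mathcal S(z)$ shatters $T$. Then the convex set
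$$\mathcal C=\{W_Tv-t\mathbf 1:v\in\mathcal K(z),\ t\in\mathbb R\}$$
contains a point with each sign pattern. Fix one such point for each pattern.

For $u\in\mathbb R^T$, consider the pattern that is negative exactly where $u$ is positive. Its point $\pi$ satisfies $u^\top\pi\le0$, with strict inequality if $u$ has a positive entry. This has two consequences.

- No hyperplane strictly separates the chosen points from the origin. Hence $0\in\mathcal C$.
- No nonzero $u$ satisfies both $W_T^\top u=0$ and $u^\top\mathbf 1=0$. Otherwise $u$ and $-u$ would both be orthogonal to $\mathcal C$, and one of them has a positive entry.

The second property does not involve $z$. If it fails, $T$ is never shattered, so we assume that it holds. Then the fixed subspace
$$F=\{W_T^\top u:u^\top\mathbf 1=0\}\cap E^\perp$$
has dimension at least $|T|-1-\eta^2N\ge N/8$.

Let $\Pi_F$ be the projection onto $F$. By the first property, some $v\in\mathcal K(z)$ is orthogonal to $F$. Since $F$ lies in the row space of $W$ and is orthogonal to $E$, it follows that
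$$\|\Pi_Fz\|\le2\eta\sqrt N.$$
On the other hand, $\mathbb E\|\Pi_Fz\|^2\ge(1-b_2^2)N/8$. For all sufficiently small $\eta$, Talagrand's inequality shows that $T$ is shattered with probability at most $Ce^{-c_1N}$. Here $c_1>0$ and $C$ depend on $b_2$ but not on $\eta$.

At most $2^Ne^{-N/8}$ sets have size less than $N/4$. Pajor's lemma now gives
$$\mathbb E|\mathcal S(z)|\le C2^Ne^{-c_3N},\qquad c_3=\min(c_1,1/8).$$
Finally, fix $\eta$ so small that $4^{\eta N}\sum_{q\le\eta N}\binom Nq\le e^{c_3N/2}$ for all $N$. Then (8) is at most $Ce^{-c_3N/2}$. Adding the exceptional probabilities from Steps 1 and 2 completes the proof. ∎

**Lemma 2.** *In Cases I and II, there are a constant $R$ and functions $F_a:\mathbb R\to\mathbb R$, $|a|\le1$, jointly measurable in $(a,t)$, such that:*

*(a) $b_1\le F_a(t)/[t+a]^\kappa\le b_2$ for $t\ne-a$;*

*(b) $F_a-F_0$ is supported on $[-R,R]$ and has total variation at most $C$;*

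*(c) in Case I, $\int(F_a-F_0)(t)\,t^q\,dt=0$ for $q=0,\dots,d-1$.*

*Proof.* In Case II, take $F_a(t)=b_1\operatorname{sign}(t+a)$.

In Case I, put $b=(b_1+b_2)/2$. Let $G_a(t)$ equal $b[t+a]^\kappa$ for $|t|\le R_1$, and $b[t]^\kappa$ otherwise. For a large constant $R_1$, the ratio $G_a(t)/[t+a]^\kappa$ is within $(b_2-b_1)/4$ of $b$.

For $R_2>R_1+2$, let $p_a$ be the unique polynomial of degree less than $d$ such that
$$\int_{R_2}^{2R_2}p_a(t)\,t^q\,dt=-\int(G_a-G_0)(t)\,t^q\,dt,\qquad q<d.$$
The right-hand sides are bounded in terms of $R_1$. The substitution $t=R_2v$ then shows that $|p_a|\le C/R_2$ on $[R_2,2R_2]$, with $C$ independent of $R_2$. Take $R_2$ large enough that this bound is at most $(b_2-b_1)/4$, and set
$$F_a=G_a+p_a1_{[R_2,2R_2]}.$$
Since $|t+a|\ge1$ on $[R_2,2R_2]$, property (a) holds. Since $p_0=0$, properties (b) and (c) hold with $R=2R_2$. ∎

**Lemma 3.** *Let $S\subseteq[0,1]^{d-1}$ be a cube of side $h$. Let $\phi:S\to[0,1]$ be measurable, and let $x'\in S$ and $a\in\mathbb R$. For $\theta\sim U[-\tau,\tau]^{d-1}$, define*
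$$
\Delta_\theta(z)=\frac{\varepsilon^\kappa}{2}\,\big(F_{\phi(z')}-F_{-\phi(z')}\big)\Big(\frac{z_d-a-\theta^\top(z'-x')}{\varepsilon}\Big)\,1\{z'\in S\}.
$$
*Assume that $\tau\le1$ and $n^{-C}\le\varepsilon\le\tau h$. Assume also that*
$$
\text{Case I: }\ n\varepsilon^{d+2\kappa}\tau^{1-d}\le C(\log n)^{-2d-1},\qquad
\text{Case II: }\ n\varepsilon^2h^{d-2}\tau^{-1}\le C(\log n)^{-2d-1}.
$$
*Then, for each fixed $\delta>0$, the vector $(\Delta_\theta(x_i))_{i\le n}$ satisfies (7) with probability $1-o(1)$ over the design. The expectations in (7) are over $\theta$, and the statement is uniform in $S,\phi,x',a$.*

*Proof.* **The population operator.** Apply Lemma 4 with $\Psi(z',\cdot)=(F_{\phi(z')}-F_{-\phi(z')})/2$ for $z'\in S$. By Lemma 2(b), $\psi(\omega)\le C\min(1,|\omega|^{-1})$. In Case I, Lemma 2(c) also gives $\psi(\omega)\le C|\omega|^d$. Evaluating the integral in Lemma 4 yields $\mathbb E_\theta\langle u,\Delta_\theta\rangle^2\le\lambda\|u\|^2$, where
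$$
\text{Case I: }\ \lambda=C\varepsilon^{d+2\kappa}\tau^{1-d},\qquad\text{Case II: }\ \lambda=C\varepsilon^2h^{d-2}\tau^{-1}\log n.
$$
The logarithm is needed only when $d=2$. In both cases $n\lambda\to0$.

**Individual observations.** Let $r=\|z'-x'\|_\infty$. We have $|\Delta_\theta|\le C\varepsilon^\kappa$, and $\Delta_\theta(z)=0$ unless $|z_d-a-\theta^\top(z'-x')|\le R\varepsilon$. Hence
$$\mathbb E_\theta|\Delta_\theta(z)|\le C\varepsilon^\kappa\min\{1,\varepsilon/(\tau r)\},$$
and the left side vanishes unless $|z_d-a|\le R\varepsilon+d\tau r$.

Let $\mathcal X=\{z:\mathbb E_\theta|\Delta_\theta(z)|>(\log n)^{-2}\}$. If $\kappa>0$, this set is empty for large $n$, because $\varepsilon^{d+2\kappa}\le C/n$. If $\kappa=0$, its points satisfy
$$r\le C(\varepsilon/\tau)\log^2n,\qquad|z_d-a|\le C\varepsilon\log^2n.$$
Its volume is then at most $C\varepsilon^d\tau^{1-d}(\log n)^{2d}$. This is at most $C/(n\log n)$, where in Case II we use $\varepsilon/\tau\le h$. So with probability $1-o(1)$ no observation lies in $\mathcal X$, and the second part of (7) holds.

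**The sample operator.** Regard
$$q_i(\theta)=\Delta_\theta(x_i)\,1\{x_i\notin\mathcal X\}$$
as an element of $L^2$ of the law of $\theta$, and put $Z=\|\sum_iq_i\otimes q_i\|$. When no observation lies in $\mathcal X$, the matrix in the first part of (7) is the Gram matrix of the $q_i$, and its norm is $Z$.

We have $\|q_i\|^2\le C(\log n)^{-2}$. Taking adjoints in the population bound gives $\|\mathbb Eq_i\otimes q_i\|\le\lambda$. For fixed vectors $q_1,\dots,q_n$ and independent uniform signs $\epsilon_i$, Rudelson (1999) shows that
$$
\mathbb E_\epsilon\Big\|\sum_i\epsilon_i\,q_i\otimes q_i\Big\|\le C\sqrt{\log n}\ \max_i\|q_i\|\ \Big\|\sum_iq_i\otimes q_i\Big\|^{1/2}.
$$
Symmetrization therefore gives
$$\mathbb EZ\le n\lambda+C(\log n)^{-1/2}(\mathbb EZ)^{1/2}.$$
Thus $\mathbb EZ\le2n\lambda+C/\log n\to0$, and Markov's inequality proves the first part of (7). ∎

**Lemma 4.** *Let $\Psi(z',t)$ be bounded and measurable. Suppose that it vanishes unless $z'$ lies in a cube of side $h$ and $|t|\le R$. Put*
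$$\psi(\omega)=\sup_{z'}\Big|\int\Psi(z',t)e^{-i\omega t}\,dt\Big|,\qquad
\Psi_\theta(z)=\Psi\Big(z',\frac{z_d-a-\theta^\top(z'-x')}{\varepsilon}\Big).$$
*If $\theta\sim U[-\tau,\tau]^{d-1}$, then every $u\in L^2(\mathbb R^d)$ satisfies*
$$
\mathbb E_\theta\langle u,\Psi_\theta\rangle^2\le C\|u\|^2\,\varepsilon^2\int_{\mathbb R}\min\{h^{d-1},(\tau|\omega|)^{1-d}\}\,\psi(\varepsilon\omega)^2\,d\omega.
$$

*Proof.* By translation, we may take $a=0$ and $x'=0$. Let a tilde denote the Fourier transform in the last coordinate. By Plancherel's theorem, $\langle u,\Psi_\theta\rangle=(2\pi)^{-1}\int A_\omega(\theta)\,d\omega$, where
$$
A_\omega(\theta)=\varepsilon\int\widetilde u(z',\omega)\,\overline{\widetilde\Psi(z',\varepsilon\omega)}\,e^{i\omega\theta^\top z'}\,dz'.
$$
The Cauchy–Schwarz inequality gives
$$|A_\omega(\theta)|^2\le h^{d-1}\varepsilon^2\psi(\varepsilon\omega)^2\,\|\widetilde u(\cdot,\omega)\|^2.$$
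As a function of $\omega\theta$, the quantity $A_\omega$ is a Fourier transform in $z'$. A second use of Plancherel's theorem gives
$$
\int_{\mathbb R^{d-1}}|A_\omega(\theta)|^2\,d\theta\le(2\pi/|\omega|)^{d-1}\varepsilon^2\psi(\varepsilon\omega)^2\,\|\widetilde u(\cdot,\omega)\|^2.
$$
The density of $\theta$ is at most $(2\tau)^{1-d}$. Combining the two bounds,
$$
\mathbb E_\theta|A_\omega|^2\le C\min\{h^{d-1},(\tau|\omega|)^{1-d}\}\,\varepsilon^2\psi(\varepsilon\omega)^2\,\|\widetilde u(\cdot,\omega)\|^2.
$$
By Minkowski's inequality,
$$(\mathbb E_\theta\langle u,\Psi_\theta\rangle^2)^{1/2}\le(2\pi)^{-1}\int(\mathbb E_\theta|A_\omega|^2)^{1/2}\,d\omega.$$
The Cauchy–Schwarz inequality in $\omega$, together with $\int\|\widetilde u(\cdot,\omega)\|^2\,d\omega=2\pi\|u\|^2$, completes the proof. ∎
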